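# Which Relationships Are Sparse in Resolution-Wise Regression?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Resolution-wise regression fits a lasso logistic regression to each parity of the first $d$ binary digits of a response, using parities of the predictors' digits as covariates. We ask which relationships keep these regressions sparse as $d$ grows. We assume independent predictors and known continuous marginals, and we measure the gain in log-loss averaged over the parities. In this limit, only the atoms of the conditional distribution carry signal. We find the exact gain that fits of bounded coefficient norm can approach. It is the gain due to atoms on graphs of maps that are affine modulo two in the digits. Among $C^1$ branches with nonzero gradient, only lines with slope $\pm2^m$ and dyadic intercept contribute. For one predictor and bounded logits, we also find the cost of almost every curve in a nondegenerate smooth four-parameter family. It is $2^d$ covariates per regression, up to a power of $d$. The main step is a nearly optimal bound on how often a generic cubic preserves parity relations among four numbers.

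**KEYWORDS:** Additive energy; Binary expansion; Data heterogeneity; Lasso; Walsh functions

## 1. Introduction

A population with unobserved subgroups is often described by

$$Y=f_Z(X)+\varepsilon, \tag{1}$$

where $X$ is a vector of $q$ predictors and $Z$ is a latent label. To predict the distribution of $Y$ without recovering $Z$, Li et al. (2022) proposed resolution-wise regression. Following Zhang (2019), they expand the rank-transformed variables in binary digits. Products of digit signs are called resolutions for the response and patterns for the predictors. Each of the $2^d-1$ resolutions of depth $d$ is regressed on the patterns by a logistic lasso, and a Hadamard transform converts the fits into a histogram. The last step is related to the output codes of Langford and Beygelzimer (2005).

The error bound of Li et al. (2022) grows with $s$, the largest number of active patterns in one regression. Their theory fixes $d$, but they observe that less noisy data call for finer resolutions. It is therefore natural to ask what happens to $s$ under refinement. For two lines crossing symmetrically, one pattern per resolution suffices at every depth. Is this typical of simple relationships?

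At a fixed depth, Brown, Zhang, and Meng (2023) relate vanishing coefficients to conditional independence. The closest results on growth come from harmonic analysis. Beurling and Helson (1953) and Cohen (1960) showed that a change of variable preserving absolutely convergent Fourier series must be affine, or piecewise affine, for the group in question. For a nonlinear $C^2$ map $\varphi$ of the circle, the Fourier coefficients of $e^{in\varphi}$ have $\ell_1$ norm of order $\sqrt n$ (Leibenson 1954; Kahane 1956; see Lebedev 2010 for lower smoothness). The proof uses the fact that an exponential composed with a linear function is again an exponential. This fails for products of digits, and we know of no corresponding growth law for them. Hinrichs and Wenzel (2003) and Sanders (2019) compared the two systems through additive energy, which is also our basic tool.

In this article, we answer the question for independent predictors with known marginals. First, we compute the limiting gain of fits with bounded norm and show that it comes entirely from relations that are affine in the digits. Second, we determine which smooth branches are of this kind. Third, for one predictor and bounded logits, we show that almost every smooth curve needs $2^{d}$ patterns per resolution, up to a power of $d$. This is a digital counterpart of the Leibenson–Kahane law. It says that a generic curve is essentially as costly as an arbitrary table of $2^d$ values.

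Section 2 defines the gain and the quantities that control it. Section 3 states the results, Section 4 applies them to mixtures of the form (1), and Section 5 discusses their scope. The longer proofs are in the Appendix.

## 2. Methodology

### 2.1. The Gain of a Sparse Fit

Let $U$ and $V$ be the marginal CDF transformations of $X$ and $Y$. Throughout, $U$ is uniform on $[0,1)^q$, $V$ is uniform on $[0,1)$, and $\nu_x$ is the law of $V$ given $U=x$. We identify a real number modulo one with its sequence of binary digits, and write $\oplus$ for digitwise addition modulo two.

For a finite set $a$ of digit positions, the Walsh function $w_a$ is $(-1)$ raised to the sum of those digits. Up to sign, the patterns are the $w_a(U)$ and the resolutions are the $w_b(V)$ with $b\subset\{1,\dots,d\}$. We write $\operatorname{ave}_b$ for the average over these $2^d$ sets.

A fit is a finite sum $g=\sum_a\hat g(a)w_a$, representing the logit $2g$. We allow any depth and any order of interaction. Put $\|g\|_A=\sum_a|\hat g(a)|$. On resolution $b$, the fit reduces the log-loss of a fair coin by

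$$\Delta_b(g)=\mathbb E\big[w_b(V)g(U)-\log\cosh g(U)\big].$$

Our object of study is

$$\Gamma_d(W,B)=\operatorname{ave}_b\,\sup\{\Delta_b(g):\|g\|_A\le W,\ \|g\|_\infty\le B\},\qquad \Gamma_d(W)=\Gamma_d(W,W).$$

Averaging over $b$ is natural here. By Parseval's identity, the squared error of the Hadamard-transformed histogram equals the average squared error over the resolutions.

A lasso that adds $\lambda$ times the $\ell_1$ norm of the logit to the mean loss has $\|g\|_A\le(\log2)/(2\lambda)$, by comparison with $g=0$. Thus upper bounds on $\Gamma_d$ apply to every sample and every screening rule. A fit with $s$ patterns and $\|g\|_\infty\le B$ has $\|g\|_A\le B\sqrt s$.

### 2.2. Atoms and Digit-Affine Maps

A kernel $\mu=(\mu_x)$ is a measurable family of measures on digit sequences, each of mass at most one. Write $\mu_b(x)=\int w_b\,d\mu_x$. For an event $F$, let $\nu^F_x=P(V\in\cdot\,,F\mid U=x)$. Define

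$$J(m)=\sup_{g\in\mathbb R}\,(mg-\log\cosh g)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)},\qquad |m|\le1,$$

so that $m^2/2\le J(m)\le m^2\log2$. Without constraints, the supremum of $\Delta_b$ is $\mathbb E J(\nu_b(U))$.

**Lemma 1.** *Let $c(\mu)=\mathbb E\sum_y\mu_U(\{y\})^2$. As $d\to\infty$, $\operatorname{ave}_b\mathbb E\mu_b(U)^2\to c(\mu)$. The limit $\mathcal J(\mu)=\lim_d\operatorname{ave}_b\mathbb EJ(\mu_b(U))$ exists, depends only on the atoms of $\mu$, and lies between $c(\mu)/2$ and $c(\mu)\log2$.*

*Proof.* The average $\operatorname{ave}_b\mu_b(x)^2$ is the $\mu_x\otimes\mu_x$ measure of the pairs that agree in $d$ digits. This gives the first claim, which is Wiener's lemma. Since $J$ is uniformly continuous, we may discard the nonatomic part of $\mu_x$ and, with a small error, all but finitely many atoms $y_t$. For uniform $b$, the law of $(w_b(y_t))_t$ stops changing once truncation to $d$ digits is injective on the $\oplus$-span of the $y_t$. Dominated convergence completes the proof. ∎

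**Definition 1.** A map $A$ is *digit-affine* if every digit of $Ax$ is a constant plus a sum of finitely many digits of $x$, modulo two.

For such a map, each $w_b\circ A$ is a single signed pattern. Choose digit-affine maps $A_1,A_2,\dots$ so that

$$D=\bigcup_t\{V=A_tU\}$$

has maximal probability. Then $P(V=AU,\,D^c)=0$ for every digit-affine $A$, and $D$ is unique up to null sets.

### 2.3. A Parity Test

Let $\sigma$ be the law of $(x_1,x_2,x_3,x_4)$, where $x_1,x_2,x_3$ are independent and uniform and $x_4=x_1\oplus x_2\oplus x_3$. Define

$$\Pi_d(\mu)=\int(\mu_{x_1}\otimes\cdots\otimes\mu_{x_4})\{y:\ y_1\oplus\cdots\oplus y_4\text{ begins with }d\text{ zeros}\}\,d\sigma.$$

For a function $\varphi$ and a set $E$, we write $\Pi_d(\varphi,E)$ when $\mu_x=1_E(x)\delta_{\varphi(x)}$. The next lemma is an averaged form of the spectral bound of Bruck (1990).

**Lemma 2.** *With the supremum over $\|g\|_A\le W$ and $\|g\|_\infty\le B$,*

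$$\operatorname{ave}_b\sup_g|\mathbb E\,\mu_b(U)g(U)|\le(WB)^{1/2}\,\Pi_d(\mu)^{1/4}.$$

*Proof.* For bounded functions $f_i$, orthogonality gives

$$\int\prod_{i=1}^4f_i(x_i)\,d\sigma=\sum_a\prod_{i=1}^4\hat f_i(a). \tag{2}$$

Hence $\Pi_d(\mu)=\operatorname{ave}_b\|\hat\mu_b\|_4^4$. Now apply Hölder's inequality, the bound $\|\hat g\|_{4/3}\le\|\hat g\|_1^{1/2}\|\hat g\|_2^{1/2}$, and Jensen's inequality. ∎

## 3. Theoretical Studies

We begin with the exact limit. Recall that unconstrained fits have limiting gain $\mathcal J(\nu)$.

**Theorem 1.** *For every $W$, $\limsup_d\Gamma_d(W)\le\mathcal J(\nu^D)$. Conversely, for every $\epsilon>0$ there are $s$ and $B$ such that, for all large $d$, fits with at most $s$ patterns and bounded by $B$ have average gain at least $\mathcal J(\nu^D)-\epsilon$. Moreover,*

$$\mathcal J(\nu)-\mathcal J(\nu^D)\ge c(\nu^{D^c})/2.$$

Thus fits of bounded norm can approach the optimum if and only if all atoms lie on digit-affine graphs. One direction has a finite-depth version, which allows any noise and does not depend on the dimension. It follows from Lemma 2 and the theorem of Gowers et al. (2025).

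**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $q$, $d$ and $W>0$, some digit-affine map $A$ satisfies*

$$P(V\text{ and }AU\text{ agree in their first }d\text{ digits})\ge c\,\big(\Gamma_d(W)/W\big)^C.$$

We next consider smooth branches. We say that *the atoms lie on* the pairs $(\varphi_t,E_t)$ if, almost surely, whenever $V$ is an atom of $\nu_U$ there is a $t$ with $U\in E_t$ and $V=\varphi_t(U)$. Let $e_1,\dots,e_q$ be the coordinate vectors and put

$$\mathcal E=\{0\}\cup\{\pm2^me_j:\ m\in\mathbb Z,\ 1\le j\le q\}.$$

**Theorem 3.** *(a) Let $\varphi\in C^1([0,1]^q)$. Almost surely on the event $\{V=\varphi(U),\ \nabla\varphi(U)\neq0\}$, $D$ occurs if and only if $V=\pm2^mU_j+\gamma$ for some integer $m$, index $j$ and dyadic rational $\gamma$.*

*(b) Suppose the atoms lie on countably many pairs $(\varphi_t,E_t)$ with $\varphi_t\in C^1([0,1]^q)$ and $\nabla\varphi_t\notin\mathcal E$ on $E_t$. Then $\Gamma_d(W_d)\to0$ whenever $W_d\le 2^{o(d)}$.*

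Part (b) shows that the cost is exponential in $d$. To find the exponent, let $q=1$. Let $G_d$ be the set of $x\in[0,1)$ whose first $2d$ digits contain no run of $\lceil2\log_2d\rceil$ equal digits. Its complement has measure at most $4/d$. Write $P_c(x)=c_0+c_1x+c_2x^2+c_3x^3$.

**Proposition 1.** *There is an absolute constant $C_0$ such that, for every $L$ and all large $d$,*

$$\int_{[-L,L]^4}\Pi_d(P_c,G_d)\,dc\le C_L\,d^{C_0}2^{-d}.$$

This is optimal up to the power of $d$, since the term $b=\emptyset$ alone gives $\Pi_d(\varphi,E)\ge|E|^42^{-d}$.

Put $C_1=C_0+2$. We call $\varphi\in C^1[0,1]$ *flat* if almost every point has a neighborhood $I$ with $\Pi_d(\varphi,I\cap G_d)\le d^{C_1}2^{-d}$ for all large $d$.

Let $\Theta\subset\mathbb R^4$ be open, and let $\varphi_\theta(x)$ be $C^4$ in $(\theta,x)\in\Theta\times[0,1]$. We call this family *nondegenerate* if the Jacobian of

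$$\theta\mapsto(\varphi_\theta,\varphi_\theta',\varphi_\theta'',\varphi_\theta''')(x)$$

is nonzero for almost every $(\theta,x)$. An example is $\varphi+P_\theta$ for any $\varphi\in C^4[0,1]$. The next theorem therefore makes flatness prevalent in the sense of Hunt, Sauer, and Yorke (1992).

**Theorem 4.** *Let $q=1$.*

*(a) In a nondegenerate family, $\varphi_\theta$ is flat for almost every $\theta$.*

*Suppose now that the atoms lie on countably many flat curves.*

*(b) If $W_dB_d\le2^{d/2}d^{-C_1}$, then $\Gamma_d(W_d,B_d)\to0$.*

*(c) For every $\epsilon>0$ there are $B$ and $C$ such that, for all large $d$, fits with at most $C2^d$ patterns and bounded by $B$ have average gain at least $\mathcal J(\nu)-\epsilon$.*

Bounded logits correspond to Assumption 4 of Li et al. (2022). For such fits, $2^dd^{-2C_1-1}$ patterns per resolution gain nothing in the limit, while $O(2^d)$ patterns gain nearly everything. The corresponding threshold for the lasso norm is $2^{d/2}$. Without a bound on the logits, taking $B_d=W_d$ places the threshold between $2^{d/4}$ and $2^{d/2}$, up to powers of $d$.

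## 4. Examples

We consider model (1) with $\varepsilon=0$. The first two examples are noise-free versions of simulations in Li et al. (2022).

**Example 1 (Crossing lines and the circle).** For $Y=\pm X$ with $X$ uniform on a symmetric interval, we have $V=U$ or $V=1-U$. For a uniform point on a circle, $|U-1/2|+|V-1/2|=1/2$. In both cases $P(D)=1$, so sparse fits approach the optimum.

**Example 2 (A line and a parabola).** Let $X$ be uniform on $(-2,2)$, and let $Y$ equal $X$ or $X^2$ with equal probability. On the line with $X<0$, we have $V=U/2$. On the parabola with $X^2>2$, we have $V=1/2+|U-1/2|$. The remaining arcs are strictly concave or convex. By Theorem 3(a), $P(D)=(3-\sqrt2)/4\approx0.40$. The other atoms add nothing to the limiting gain of fits with bounded norm.

**Example 3 (A shifted intercept).** Let $Y=X+cZ$, where $X$ is uniform on $(0,1)$, $Z$ is an independent fair bit, and $0<c<1$. With probability $c$, $V$ equals $U/2$ or $(1+U)/2$. Otherwise $V=U\pm c/2$. Hence $P(D)=1$ if $c$ is a dyadic rational, and $P(D)=c$ if it is not.

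**Example 4 (Two generic subgroups).** Let $X$ be uniform on $(0,1)$, and let $f_1,f_2$ be smooth bijections of $[0,1]$ with positive derivatives. For small $\theta$, put $f_{1,\theta}(x)=f_1(x)+x(1-x)P_\theta(x)$. Let $Y=f_{1,\theta}(X)$ with probability $\pi\in(0,1)$, and $Y=f_2(X)$ otherwise. On the rank scale the branches are

$$\pi x+(1-\pi)f_2^{-1}(f_{1,\theta}(x))\qquad\text{and}\qquad\pi f_{1,\theta}^{-1}(f_2(x))+(1-\pi)x.$$

For each branch, the derivative in $\theta_r$ has the form $k(x)z(x)^r$, with $k$ and $z'$ nonzero on $(0,1)$. The Jacobian is the Wronskian of these four functions, $12k^4(z')^6\neq0$. By Theorem 4, for almost every small $\theta$, bounded fits need $2^{d-O(\log d)}$ patterns per resolution to obtain any limiting gain.

## 5. Conclusion

Sparsity in resolution-wise regression is an arithmetic property of the copula, and smoothness does not imply it. The symmetric examples that are natural in simulations have this property, whereas generic curves are nearly as far from it as possible.

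These results concern refinement and do not conflict with consistency at a fixed depth. They describe the regressions themselves, and we have not analyzed the final projection onto the simplex. We have not determined whether the exponent in Theorem 4 holds for every smooth curve with nonzero curvature, or for unbounded logits.

## Appendix

The first lemma adapts the self-correction argument of Blum, Luby, and Rubinfeld (1993).

**Lemma 3.** *If $\lim_d\Pi_d(\mu)>0$, then $\mathbb E\mu_U(\{AU\})>0$ for some digit-affine $A$.*

*Proof.* The limit is the measure of the event $y_1\oplus\cdots\oplus y_4=0$, to which the nonatomic part of $\mu$ contributes nothing. Write the atomic part as $\sum_tp_t(x)\delta_{\varphi_t(x)}$ with measurable $p_t$ and $\varphi_t$. For some $t_1,\dots,t_4$, the triples $(x_1,x_2,x_3)$ with $p_{t_1}(x_1)>0$ and $\bigoplus_i\varphi_{t_i}(x_i)=0$ have positive measure. They have density above $0.9$ in some product of three dyadic cubes of a common level $k$.

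Translate these cubes, and their $\oplus$-sum, to the group $G$ of points whose first $k$ digits vanish. We obtain maps $\psi_i$ on $G$ with $\bigoplus_i\psi_i(x_i)=0$ with probability above $0.9$.

Fix $u\in G$. Replacing $(x_1,x_2)$ by $(x_1\oplus u,x_2\oplus u)$ leaves $x_4$ unchanged. So, with probability above $0.8$,

$$\psi_1(x_1)\oplus\psi_1(x_1\oplus u)=\psi_2(x_2)\oplus\psi_2(x_2\oplus u).$$

Fixing a suitable $x_2$ gives a value $L(u)$ with $P\{\psi_1(x)\oplus\psi_1(x\oplus u)=L(u)\}>0.8$. Any three events of this probability intersect, so $L(u\oplus u')=L(u)\oplus L(u')$.

Translation is continuous in $L^1$. Hence each digit of $L(u)$ vanishes for $u$ near zero, and is therefore a finite sum of digits of $u$. Finally, fix $x$ such that $\psi_1(x\oplus u)=\psi_1(x)\oplus L(u)$ for a proportion at least $0.8$ of $u$. Then $\varphi_{t_1}$ agrees with a digit-affine map on at least $0.8$ of the first cube, while $p_{t_1}>0$ on at least $0.9$ of it. ∎

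**Lemma 4.** *Suppose $|m_b|\le1$ and $\operatorname{ave}_b\mathbb E|\mu_b-m_b|\le\epsilon$. Put $g_b=\operatorname{artanh}((1-\epsilon)m_b)$. Then $|g_b|\le B_\epsilon=\operatorname{artanh}(1-\epsilon)$, and*

$$\operatorname{ave}_b\mathbb E[\mu_bg_b-\log\cosh g_b]\ge\operatorname{ave}_b\mathbb EJ(\mu_b)-\omega(\epsilon),$$

*where $\omega$ is a universal function that tends to zero with $\epsilon$.*

*Proof.* We have $\mu_bg_b-\log\cosh g_b=J(\tanh g_b)+(\mu_b-\tanh g_b)g_b$, and $\operatorname{ave}_b\mathbb E|\mu_b-\tanh g_b|\le2\epsilon$. Use the uniform continuity of $J$ and $\epsilon B_\epsilon\to0$. ∎

**Proof of Theorem 1.** Decompose

$$\Delta_b(g)=\mathbb E[\nu^D_bg-\log\cosh g]+\mathbb E[\nu_b^{D^c}g]. \tag{3}$$

Lemma 3 and the maximality of $D$ give $\Pi_d(\nu^{D^c})\to0$. By Lemma 2, the average of the last term in (3) tends to zero, uniformly over $\|g\|_A\le W$. The first term is at most $\mathbb EJ(\nu_b^D)$. This proves the upper bound.

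For the converse, write $\nu_x^D=\sum_tp_t(x)\delta_{A_tx}$. Let $\tilde p_t$ be the conditional expectation of $p_t$ given the first $k$ digits of each coordinate, and put

$$m_b=\sum_{t\le T}\tilde p_t\cdot(w_b\circ A_t).$$

For $T$ and $k$ large, independently of $b$ and $d$, we have $\mathbb E|\nu_b^D-m_b|\le\epsilon$. The fit $g_b$ of Lemma 4 is a function of $qk+T$ patterns, so it has at most $2^{qk+T}$ terms. Its norm is bounded independently of $d$. By (3) and Lemma 4, its average gain is at least $\mathcal J(\nu^D)-\omega(\epsilon)-o(1)$.

For the last claim, Pinsker's inequality gives

$$\mathbb EJ(\nu_b)-\Delta_b(g_b)\ge\tfrac12\mathbb E(\nu_b-\tanh g_b)^2\ge\tfrac12\mathbb E(\nu_b^{D^c})^2-2\epsilon.$$

Average over $b$, let $d\to\infty$, and then let $\epsilon\to0$. ∎

**Proof of Theorem 2.** We use Corollary 1.5 of Gowers et al. (2025). It states that if $f:\mathbb F_2^m\to\mathbb F_2^d$ satisfies $f(x\oplus y)=f(x)\oplus f(y)$ with probability at least $\kappa$, then $f$ agrees with a linear map with probability at least $c\kappa^C$, for absolute constants $c$ and $C$.

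Since $\log\cosh\ge0$, Lemma 2 gives $\Pi_d(\nu)\ge\kappa:=(\Gamma_d(W)/W)^4$. We may assume $\kappa>0$. Index the dyadic cubes of level $n$ by $\mathbb F_2^{nq}$. Independently for each cube $x$, draw $\psi(x)\in\mathbb F_2^d$ from the law of the first $d$ digits of $V$ given that $U$ lies in $x$.

Consider the proportion of quadruples with $\bigoplus x_i=0$ that also satisfy $\bigoplus\psi(x_i)=0$. As $n\to\infty$, its expectation tends to $\Pi_d(\nu)$, by (2) and because quadruples with repeated entries are negligible. For large $n$, it is therefore at least $\kappa/2$ with probability at least $\kappa/4$.

There are $2^{(nq+1)d}$ affine maps. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, the rate of agreement of each with $\psi$ is within $o(1)$ of its probability of predicting the first $d$ digits of $V$.

Fix $\psi$ with both properties. For a suitable $x_0$, the map $f(x)=\psi(x\oplus x_0)\oplus\psi(x_0)$ satisfies the hypothesis of the corollary with $\kappa/2$. The result follows. ∎

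**Lemma 5.** *Given finitely many pairs $(\varphi_t,E_t)$, let $\epsilon$ be the probability that $V$ is an atom of $\nu_U$ lying on none of them. Then*

$$\Gamma_d(W,B)\le(\epsilon+\eta_d)\log2+(WB)^{1/2}\sum_t\Pi_d(\varphi_t,E_t)^{1/4},$$

*where $\eta_d\to0$ depends only on $\nu$.*

*Proof.* We split the expectation defining $\Delta_b(g)$ into three parts.

On the event that $V$ is not an atom, let $\mu_x$ be the normalized nonatomic part of $\nu_x$, or zero if there is none. This event contributes at most $\mathbb EJ(\mu_b)\le\log2\cdot\mathbb E\mu_b^2$. By Lemma 1, $\eta_d=\operatorname{ave}_b\mathbb E\mu_b^2\to0$.

On the event that $V$ is an atom and $t$ is the first pair containing it, drop $\log\cosh g$ and apply Lemma 2. The kernel of this event is at most $1_{E_t}\delta_{\varphi_t}$.

On the remaining event, the integrand is at most $\log2$. ∎

Write $r_l(y)=(-1)^{\lfloor2^ly\rfloor}$ for the sign of the $l$th digit.

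**Lemma 6.** *Let $l\ge1$ and $2^l\|\alpha\|_\infty>4$. If $r_l(\alpha\cdot t+\beta)=\pm w_a(t)$ for almost all $t\in[0,1)^q$, then $\alpha=\pm2^me_j$ and $2^{l+1}\beta\in\mathbb Z$.*

*Proof.* A Walsh function jumps only across hyperplanes orthogonal to a coordinate axis, so $\alpha=\alpha_je_j$. In the variable $t_j$, the jumps on the left form an arithmetic progression with gap $2^{-l}/|\alpha_j|<1/4$.

Let $k$ be the last digit position in $a$. There are at least three jumps, so $k\ge2$. The function $w_a$ jumps at every odd multiple of $2^{-k}$, and only at multiples of $2^{-k}$. Hence the gap is $2^{-k}$ or $2^{1-k}$, and $|\alpha_j|$ is a power of two.

The jump at $2^{-k}$ gives $2^l\alpha_j2^{-k}+2^l\beta\in\mathbb Z$. The first term is $\pm1$ or $\pm1/2$, so $2^{l+1}\beta\in\mathbb Z$. ∎

**Proof of Theorem 3.** (a) On every sufficiently small dyadic cube, the digits of $\pm2^mx_j+\gamma$ are almost everywhere a constant string followed by digits of $x_j$ or their complements. There are countably many such functions and cubes. This proves sufficiency.

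For necessity, let $A$ be digit-affine. Almost every point of $\{\varphi=A\}$ is a density point for dyadic cubes. Let $x$ be such a point with $\alpha=\nabla\varphi(x)\ne0$, and put $\gamma=\varphi(x)-\alpha\cdot x$. If $z_k$ is the lower corner of the level-$k$ cube containing $x$, then, uniformly in $t\in[0,1)^q$,

$$2^k\varphi(z_k+2^{-k}t)=\alpha\cdot t+\beta_k+o(1),\qquad\beta_k=2^k\gamma+2^k\alpha\cdot z_k.$$

Fix $l$ as in Lemma 6. The sign of the $l$th digit of the left side agrees with a signed Walsh function of $t$, outside a set of measure $o(1)$. Signed Walsh functions form a closed discrete subset of $L^2$. So for every limit point $\beta$ of $\beta_k$ modulo one, $r_l(\alpha\cdot t+\beta)$ is a signed Walsh function.

Lemma 6 now gives $\alpha=\pm2^me_j$, and shows that the distance from $2^{l+1}\beta_k$ to $\mathbb Z$ tends to zero. Since $2^{l+1+k}\alpha\cdot z_k$ is an integer, the distance from $2^k\gamma$ to $\mathbb Z$ tends to zero. This distance doubles at each step while it is below $1/4$. It must therefore vanish eventually, and $\gamma$ is dyadic.

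(b) The set $\mathcal E$ is closed. By Lemma 5, it suffices to show that $\Pi_d(\varphi,E)$ decays exponentially when $E$ is compact and $\nabla\varphi\notin\mathcal E$ on $E$. Let $S_d$ be the decreasing sets of triples $(x_1,x_2,x_3)$ counted by $\Pi_d(\varphi,E)$.

We claim that for some $\ell$, every dyadic cube of triples of level $k\ge\ell$ contains a cube of level $k+\ell$ disjoint from $S_{k+\ell}$. Iterating the claim gives

$$\Pi_d(\varphi,E)\le(1-2^{-3q\ell})^{\lfloor d/\ell\rfloor-1}.$$

Suppose the claim fails for every $\ell$. Each failing cube determines four cubes in $[0,1)^q$, all of which meet $E$. Rescale $\varphi$ on them as in (a). Along a subsequence, the four functions converge uniformly modulo one to $\alpha_i\cdot t+\beta_i$, with $\alpha_i\in\nabla\varphi(E)$.

Fix $l\ge 1$ with $2^l\|\alpha_1\|_\infty>4$, and put $f_i(t)=r_l(\alpha_i\cdot t+\beta_i)$. Each $f_i$ is locally constant almost everywhere, because $\alpha_i\ne0$. Every subcube of relative level $\ell$ meets $S_{k+\ell}$, so in the limit $\prod_if_i(t_i)=1$ for $\sigma$-almost every $t$. By (2) and the Cauchy–Schwarz inequality,

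$$1=\sum_a\prod_i\hat f_i(a)\le\max_a|\hat f_1(a)|.$$

Thus $f_1$ is a signed Walsh function. Lemma 6 gives $\alpha_1\in\mathcal E$, a contradiction. ∎

From now on $q=1$. For a probability measure $\tau$ on $[0,1)^4$, write $\hat\tau(\xi)=\int e^{2\pi i\xi\cdot t}\,d\tau(t)$. For an integer $K\ge1$, put

$$Z_K=\Big\{\xi\in\mathbb Z^4:\ \sum_i\xi_i=0,\ \|\xi\|_\infty\le K\Big\},\qquad M(\xi)=\sup_v\sigma\{t:|\xi\cdot t-v|\le1\}.$$

**Lemma 7.** *Suppose any three coordinates are independent and uniform under $\tau$. For $0<u\le1$,*

$$\sum_{\xi\in Z_K}|\hat\tau(u\xi)|^2\le12Ku^{-2}.$$

*Moreover, $\sum_{\xi\in Z_K}M(\xi)^2\le CK(1+\log K)^2$ for an absolute constant $C$.*

*Proof.* On $Z_K$ we have $\xi\cdot t=\sum_{i\le3}\xi_i(t_i-t_4)$. Modulo one, the pair $u(t_1-t_4,\,t_2-t_4)$ has a density $\rho\le4u^{-2}$. For fixed $\xi_3$, the numbers $\hat\tau(u\xi)$ are the Fourier coefficients, indexed by $(\xi_1,\xi_2)$, of a function bounded in modulus by $\rho$. Their squared moduli sum to at most $\int\rho^2\le4u^{-2}$. There are at most $3K$ values of $\xi_3$, which gives the first bound.

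The concentration inequality of Esseen (1966) gives $M(\xi)\le C\int_0^1|\hat\sigma(u\xi)|\,du$. By Minkowski's inequality, the first bound, and $|Z_K|\le27K^3$,

$$\Big(\sum_{\xi\in Z_K}M(\xi)^2\Big)^{1/2}\le C\int_0^1\min(K^{3/2},K^{1/2}/u)\,du\le CK^{1/2}(1+\log K).\qquad∎$$

**Proof of Proposition 1.** We write $a\lesssim b$ if $a\le d^Cb$ for an absolute constant $C$ and all large $d$. We write $a\approx b$ if $a\lesssim b\lesssim a$. The proof has five steps.

*Step 1: Two scales.* The sequences $x_1\oplus x_2$, $x_1\oplus x_3$ and $x_1\oplus x_4$ sum to zero. Almost surely, two of them have their first nonzero digit at a common position $k$, and the third has it at a position $j>k$. By symmetry, at the cost of a factor three, we take the third to be $x_1\oplus x_2=x_3\oplus x_4$.

Put $h=2^{-j}$ and $H=2^{-k}$. The class $(j,k)$ has probability $hH$. The classes with $j+k\ge d$ have total probability $O(d2^{-d})$ and may be discarded.

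Fix a class with $n=d-j-k\ge1$, and let $\mathcal C$ be its intersection with $G_d^4$. If two points of $G_d$ first differ at digit $i\le d$, their distance lies between $2^{-i}/(2d^2)$ and $2^{1-i}$. Hence, on $\mathcal C$,

$$|x_1-x_2|\approx|x_3-x_4|\approx h,\qquad|x_i-x_l|\approx H\quad(i\le2<l). \tag{4}$$

The last four differences have the same sign, since $x_1,x_2$ share their first $k$ digits, as do $x_3,x_4$.

*Step 2: Averaging over the cubic.* Let $S\subset[0,1)^4$ be the set of quadruples whose $\oplus$-sum begins with $n$ zeros, and let $\tau$ be the uniform distribution on $S$. Then $S$ has measure $2^{-n}$, and $\tau$ satisfies the hypothesis of Lemma 7. If $x$ is counted by $\Pi_d(P_c,G_d)$, then $(P_c(x_i)/(hH))_i$ lies in $S$ modulo one.

Majorize the indicator of $[-L,L]^4$ by a nonnegative Schwartz function whose Fourier transform is supported in $[-1,1]^4$. For distinct $x_i$, the linear map $c\mapsto(P_c(x_i))_i$ is invertible. Poisson summation therefore bounds the measure of the relevant $c$ by

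$$C_L2^{-n}\sum_{\xi\in\Xi(x)}|\hat\tau(\xi)|,\qquad\Xi(x)=\Big\{\xi\in\mathbb Z^4:\ \Big|\sum_i\xi_ix_i^r\Big|\le hH,\ \ r=0,1,2,3\Big\}.$$

Let $p(\xi)=\sigma\{x\in\mathcal C:\xi\in\Xi(x)\}$. We have $2^{-n}hH=2^{-d}$, and there are at most $d^2$ classes. It is thus enough to prove

$$\sum_\xi|\hat\tau(\xi)|\,p(\xi)\lesssim hH. \tag{5}$$

*Step 3: The relevant frequencies.* Let $x\in\mathcal C$ and $\xi\in\Xi(x)$. Since $hH<1$, we have $\sum_i\xi_i=0$. For any monic polynomial $P$ of degree at most three with all roots in $[0,1]$,

$$\Big|\sum_i\xi_iP(x_i)\Big|\le8hH. \tag{6}$$

Taking three of the $x_i$ as the roots and using (4) gives $\|\xi\|_\infty\lesssim1/H$.

Next take the quadratic with roots $x_3,x_4$. The sum in (6) becomes

$$(\xi_1+\xi_2)P(x_1)+\xi_2\big(P(x_2)-P(x_1)\big).$$

Here $|P(x_1)|\approx H^2$, and $|P(x_2)-P(x_1)|=|x_2-x_1|\,|x_1+x_2-x_3-x_4|\approx hH$. It follows that

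$$|\xi_2|+1\approx|\xi_1+\xi_2|\,H/h+1.$$

By symmetry and $\xi_3+\xi_4=-(\xi_1+\xi_2)$, the same holds with any $\xi_i$ on the left. Thus $|\xi_i|+1\approx\|\xi\|_\infty+1$ for every $i$.

Fix a large absolute constant $C'$. Since $p(\xi)\le hH$, the frequencies with $\|\xi\|_\infty\le d^{C'}$ contribute $\lesssim hH$ to (5). For each other frequency with $p(\xi)>0$, let $K$ be the power of two with $K/2<\|\xi\|_\infty\le K$. Then

$$d^{C'}\le K\lesssim1/H,\qquad|\xi_i|\approx K\quad(1\le i\le4). \tag{7}$$

The exponents implicit in (7) do not depend on $C'$.

*Step 4: Coarse and fine digits.* We show that

$$p(\xi)\lesssim hH\,M(\xi)/K. \tag{8}$$

Define

$$Q(x_1,x_2,x_3)=\sum_{i<l\le3}\xi_i\xi_l(x_i-x_l)^2=-\xi_4\sum_{i\le3}\xi_i(x_i-x_4)^2-\Big(\sum_{i\le3}\xi_i(x_i-x_4)\Big)^2.$$

Suppose $x\in\mathcal C$ and $\xi\in\Xi(x)$. Then (6) gives $Q=O(KhH)$. Also,

$$\partial_3Q=2\xi_3\big[\xi_1(x_3-x_1)+\xi_2(x_3-x_2)\big]=2\xi_3\big[\xi_4(x_4-x_3)+O(hH)\big].$$

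By (4) and (7), $|\partial_3Q|\gtrsim K^2h$ when $C'$ is large.

Put $\delta=h/K$ and write $x=z+\delta t$, where $z$ retains the first $\log_2(1/\delta)$ digits of each coordinate. Under $\sigma$, the vector $t$ has law $\sigma$ and is independent of $z$.

Replacing $x_1,x_2$ by $z_1,z_2$ changes $Q$ by $O(K^2H\delta)=O(KhH)$, and changes $\partial_3Q$ by $O(K^2\delta)=O(Kh)$. Both estimates therefore persist. At the point $x_3$, the polynomial $Q(z_1,z_2,\cdot)$, of degree at most two, has value $O(KhH)$ and derivative of modulus $\gtrsim K^2h$. This confines $x_3$ to at most two intervals of length $\lesssim H/K$, which depend only on $\xi$, $z_1$ and $z_2$.

The first nonzero digit of $z_1\oplus z_2$ must be at position $j$, which has probability $h$. The point $z_3$ is independent of $(z_1,z_2)$ and is uniform on a grid of spacing $\delta\le H/K$. Hence $z$ is confined to a set of probability $\lesssim hH/K$.

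Given $z$, the condition $|\xi\cdot x|\le hH$ confines $\xi\cdot t$ to an interval of length $2hH/\delta=2KH\lesssim1$. Its conditional probability is $\lesssim M(\xi)$. This proves (8).

*Step 5: Summation.* By (8), the Cauchy–Schwarz inequality and Lemma 7, the frequencies belonging to a given $K$ contribute

$$\lesssim\frac{hH}{K}\Big(\sum_{Z_K}|\hat\tau(\xi)|^2\Big)^{1/2}\Big(\sum_{Z_K}M(\xi)^2\Big)^{1/2}\lesssim hH.$$

By (7), there are $O(d)$ values of $K$. This proves (5). ∎

**Proof of Theorem 4.** (a) Fix $(\theta^*,x^*)$ with nonzero Jacobian and $0<x^*<1$. For distinct $x_1,\dots,x_4$, consider the divided differences

$$N_x(\theta)=\big(\varphi_\theta[x_1],\ \varphi_\theta[x_1,x_2],\ \varphi_\theta[x_1,x_2,x_3],\ \varphi_\theta[x_1,\dots,x_4]\big).$$

As all $x_i\to x^*$, this map converges locally in $C^1$ to $(\varphi_\theta,\varphi_\theta',\varphi_\theta''/2,\varphi_\theta'''/6)(x^*)$, by the Hermite–Genocchi formula. So there are a ball $\Theta^*$ around $\theta^*$ and an interval $I$ around $x^*$ such that, uniformly over $x\in I^4$, the map $N_x$ is injective and bounded on $\Theta^*$, with Jacobian bounded away from zero.

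The coefficients $c$ of the cubic interpolating $\varphi_\theta$ at the four points are obtained from $N_x(\theta)$ by a bounded linear map of determinant one. Changing variables for each $x$ gives, for some $C$ and $L$,

$$\int_{\Theta^*}\Pi_d(\varphi_\theta,I\cap G_d)\,d\theta\le C\int_{[-L,L]^4}\Pi_d(P_c,G_d)\,dc.$$

Now apply Proposition 1, Markov's inequality and the Borel–Cantelli lemma. For almost every $\theta\in\Theta^*$, we obtain $\Pi_d(\varphi_\theta,I\cap G_d)\le d^{C_1}2^{-d}$ for all large $d$. Countably many products $\Theta^*\times I$ cover almost every $(\theta,x)$, so Fubini's theorem gives the claim.

(b) Given $\epsilon>0$, choose finitely many pairs $(\varphi_t,I_t)$ as in the definition of flatness that miss atoms of probability at most $\epsilon$. Intersecting each $I_t$ with $G_d$ loses probability at most $4/d$. Lemma 5 gives

$$\Gamma_d(W_d,B_d)\le(\epsilon+4/d+\eta_d)\log2+O(d^{-C_1/4}).$$

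Let $d\to\infty$ and then $\epsilon\to0$.

(c) Write the atomic part of $\nu_x$ as $\sum_tp_t(x)\delta_{\varphi_t(x)}$. Choose $T$ with $\mathbb E\sum_{t>T}p_t\le\epsilon/4$, and let $\Lambda$ be a common Lipschitz constant of $\varphi_1,\dots,\varphi_T$. Let $x'$ be the truncation of $x$ to $d+j$ digits, and let $\tilde p_t$ be the conditional expectation of $p_t$ given those digits. Put

$$m_b(x)=\sum_{t\le T}\tilde p_t(x)\,w_b(\varphi_t(x')).$$

When $V=\varphi_t(U)$, the first $d$ digits of $V$ and $\varphi_t(U')$ can differ only if $V$ is within $\Lambda2^{-d-j}$ of $2^{-d}\mathbb Z$. Since $V$ is uniform, this has probability at most $2\Lambda2^{-j}$. Fix $j$ so that this is at most $\epsilon/8$.

As $d\to\infty$, we have $\tilde p_t\to p_t$ in $L^1$, and the nonatomic part is negligible by Lemma 1. Thus $\operatorname{ave}_b\mathbb E|\nu_b-m_b|\le\epsilon$ for all large $d$. The fits of Lemma 4 are bounded by $B_\epsilon$, use at most $2^{d+j}$ patterns, and have average gain at least $\mathcal J(\nu)-\omega(\epsilon)-o(1)$. ∎
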